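\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\Err}{\mathsf{Err}}
\DeclareMathOperator{\UB}{\mathsf{UB}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Time Reversal in Online Learning\\ with Temporal Feedback Graphs}
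\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice on a temporal feedback graph, which prescribes the rounds whose losses each decision may use. We show that the exponent of the minimax regret is not determined by which pairs of rounds are linked. We construct explicit acyclic graphs on $T$ rounds whose two-expert regret is $O(\sqrt T)$, but becomes $\Omega(T^{1/2+1/324})$ when every edge is reversed. The largest gap previously known was a factor of order $(\log T)^{1/4}$. Consequently, every bound that depends only on the undirected graph is polynomially loose, and so is every lower bound that uses unpredictable losses. We prove a nearly matching converse for learners that work by estimating averages over groups of rounds. If these averages can be estimated with error $T^{-a}$ in one acyclic orientation, then every other one has regret $\widetilde O(T^{1-\Omega(a^2/\log(3/a))})$. Our graphs show that regret $\Omega(T^{1-O(a^2)})$ can occur.
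\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner repeatedly chooses among a few actions and tries to do almost as well as the best of them in hindsight. When each of the $T$ decisions may use all earlier losses, the optimal regret is of order $\sqrt T$, and an adversary can force this much regret by tossing fair coins.

Often a decision can use only part of the history, because losses are delayed, reported in batches, or forgotten. \citet{gs24} described all such restrictions by a \emph{temporal feedback graph} $\cS$, which lists for each round $t$ the set $S_t$ of rounds that it observes. They asked how the minimax regret $\Reg(\cS)$ depends on the graph. For transitive graphs and two experts they showed that it is, up to a constant, the value $\UB(\cS)$ of a convex program that covers the rounds by cliques.

For a general acyclic graph there are other natural candidates, built for instance from independent sets or from the Lov\'asz theta function. Like $\UB(\cS)$, they depend only on the underlying undirected graph. \citet{ll26} recently showed that no such quantity is accurate up to a constant: reversing all edges can change the regret by a factor of order $(\log T)^{1/4}$. Regret bounds are usually regarded as tight if they are accurate up to logarithmic factors, so two basic questions remained open.

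\begin{itemize}
\item \textbf{The rate.} Does the undirected graph determine the regret up to logarithmic factors, or at least up to a factor $T^{o(1)}$?
\item \textbf{The adversary.} Up to such factors, can the adversary restrict itself to generalized coin tosses, that is, to losses that no round can predict from what it observes?
\end{itemize}

We answer both questions in the negative, already for two experts.

\subsection{Our results}

Write $\cS^{\rev}$ for the graph obtained by reversing every edge of $\cS$.

\paragraph{Algorithms (Section \ref{sec:algs}).} We cover the rounds by groups that need not be cliques, and ask each round to estimate the running average of its groups from the losses it observes. If $\Err(\cS)$ is the smallest achievable estimation error, then $\Reg(\cS)\le T\sqrt{2\Err(\cS)}$ (Theorem \ref{thm:alg}). We then define a family of graphs on matrices over a finite field for which this error is polynomially small.

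\paragraph{Lower bounds (Section \ref{sec:lbs}).} On the reversals of these graphs, the adversary can make the observations of every round look like independent tosses of a biased coin. The learner then has to follow the majority of what it sees, and we construct losses for which the majority is usually wrong. This gives our main result (Theorem \ref{thm:main}): for every $T$ there is an acyclic graph with
\[
\Reg(\cS)=O(\sqrt T)\qquad\text{and}\qquad \Reg(\cS^{\rev})=\Omega\big(T^{1/2+1/324}\big).
\]
Unpredictable losses force only $O(\sqrt T)$ regret on this $\cS^{\rev}$ (Corollary \ref{cor:blind}). Other choices of parameters give a ratio of $\Omega(T^{1/164})$ between the two directions, or linear regret in one direction and $T2^{-\Omega(\sqrt{\log T})}$ in the other. In general, for each small $a>0$ we obtain $\Err(\cS)\le T^{-a}$ together with $\Reg(\cS^{\rev})=\Omega(T^{1-144a^2})$ (Theorem \ref{thm:tradeoff}). Thus reversal can turn a saving of order $a$ in the exponent into one of order $a^2$.

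\paragraph{Reorienting a feedback graph (Section \ref{sec:converse}).} We show that this quadratic loss is essentially the worst possible. For any acyclic graph with $\Err(\cS)\le T^{-a}$, and any acyclic orientation $\cS'$ of the same undirected graph, we construct a learner showing that
\[
\Reg(\cS')=O\Big(\sqrt{\log T}\;T^{1-a^2/(48\ln(3/a))}\Big)
\]
(Theorem \ref{thm:converse}). Together, the two bounds identify the estimation error that guarantees sublinear regret after reversal: it is $\exp(-(\log T)^{1/2+o(1)})$. The hypothesis of the converse concerns $\Err(\cS)$. We do not know whether a bound on $\Reg(\cS)$ alone suffices.

\subsection{Related work}

The closest work is that of \citet{ll26}. They construct acyclic graphs of maximum degree $\Delta$ with linear regret whose reversals have regret $O(T\Delta^{-1/4})$, and they show that this ratio is optimal in terms of $\Delta$ for triangle-free graphs. Their construction needs $T\ge e^{\Omega(\Delta)}$. We take from them the ideas of stacking batches and of comparing a visible sample with a latent group in operator norm. Our graphs and our adversary are different, and unlike theirs our graphs are not designed to have small degree or large girth. \citet{sv24} showed that following the observed average can cause linear regret under bounded recall. In their setting a better algorithm exists, whereas our graphs force the learner to follow the average. For feedback graphs over actions \citep{ms11}, the regret on strongly observable graphs is governed up to logarithms by an undirected parameter, the independence number \citep{acdk15}.

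Our construction is based on the bilinear forms graph \citep{delsarte78}. Using it in place of a product space to save size follows the short code of \citet{bghmrs15}. The converse adapts the idea of \citet{abs15} of decomposing a graph into pieces with few large eigenvalues. The connection between hypercontractivity and the top eigenspace is also central to \citet{bbhksz12}.

\section{Model and Preliminaries}

\subsection{Online learning preliminaries}

There are two experts. In round $t$ the adversary chooses losses $\ell_t\in[0,1]^2$, and the learner follows the first expert with probability $(1+x_t)/2$, where $x_t\in[-1,1]$. Put $y_t=\ell_{t,2}-\ell_{t,1}\in[-1,1]$. Twice the learner's regret equals
\begin{equation}\label{eq:regret}
\Big|\sum_{t=1}^T y_t\Big|-\sum_{t=1}^T x_ty_t .
\end{equation}
We drop the factor of two and call \eqref{eq:regret} the regret. Our algorithms use only the numbers $y_t$, and our adversaries use the losses $((1-y_t)/2,(1+y_t)/2)$. We may therefore identify the loss of round $t$ with $y_t$.

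All $L^p$ norms are taken with respect to probability measures, and $|\cdot|$ denotes the Euclidean norm of a vector. We write $\clip(u)=\max(-1,\min(1,u))$.

\subsection{Temporal feedback graphs}

A \emph{temporal feedback graph} $\cS$ assigns a set $S_t\subseteq[T]\setminus\{t\}$ to each round $t$. A learner for $\cS$ chooses $x_t$ as a function of $(y_s)_{s\in S_t}$. The minimax regret $\Reg(\cS)$ is the infimum over learners of the supremum of \eqref{eq:regret} over $y\in[-1,1]^T$. Independent fair signs show that $\Reg(\cS)=\Omega(\sqrt T)$ for every graph.

All our graphs are acyclic and come with a chronological order in which each round observes only earlier rounds. Unless stated otherwise, it is the usual order of $[T]$. A \emph{reorientation} of $\cS$ is an acyclic graph with the same underlying undirected graph and its own chronological order. The reversal $\cS^{\rev}$, played in the opposite order, is one example.

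We use two facts about disjoint unions. The regret of a disjoint union is at most the sum of the regrets of its parts, by the triangle inequality. If $N$ of the parts are copies of $\cS_0$, then the regret is at least $N\Reg(\cS_0)$. To see this, give all copies the same losses, give all other rounds zero, and average the learner's actions over the copies.

A random $y\in\{-1,1\}^T$ is \emph{unpredictable} on $\cS$ if $\E[y_t\mid (y_s)_{s\in S_t}]=0$ for all $t$. Against such losses every learner has expected regret $\E|\sum_t y_t|$. The next lemma is stated in our normalization, and is used only for Corollary \ref{cor:blind}.

\begin{lemma}[{\citealp[Proposition 5]{ll26}}]\label{lem:unpredictable}
If $y$ is unpredictable on $\cS$, then every reorientation $\cS'$ of $\cS$ has $\Reg(\cS')\ge\frac2\pi\E|\sum_t y_t|$.
\end{lemma}

\section{Algorithms}\label{sec:algs}

\subsection{From cliques to groups}

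A \emph{grouping} is a probability distribution $P$ on $[T]\times\cC$ whose first marginal is uniform, where $\cC$ is any finite set. We call the elements $c\in\cC$ groups, and think of $P(s\mid c)$ as the weight of round $s$ in group $c$. The \emph{running average} of group $c$ at round $t$ is
\[
F_y(t,c)=\sum_{s\le t}P(s\mid c)\,y_s .
\]
This sum includes round $t$ itself. An \emph{estimator} on $\cS$ is a family of linear forms
\[
\widehat F_y(t,c)=\sum_{s\in S_t}\alpha(t,c,s)\,y_s ,
\]
and its \emph{error} is
\[
\max_{y\in[-1,1]^T}\ \E_{(t,c)\sim P}\big|\widehat F_y(t,c)-F_y(t,c)\big| .
\]
Let $\Err(\cS)$ be the infimum of the error over all groupings and estimators. For a disjoint union, $\Err$ is at most the average of its values on the parts, weighted by their sizes.

\begin{algorithm}
\caption{Learning from estimated running averages}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a grouping $P$ and an estimator $\widehat F$ on $\cS$ with error at most $\eps>0$.
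\STATE Set $\eta=1/\sqrt{2\eps}$.
\FOR{each round $t\in[T]$}
\STATE Play $x_t=\sum_c P(c\mid t)\clip\big(\eta\widehat F_y(t,c)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm \ref{alg:main} has regret at most $T\sqrt{2\eps}$. Hence $\Reg(\cS)\le T\sqrt{2\Err(\cS)}$.
\end{theorem}
\begin{proof}
This is the usual be-the-leader argument. The function $H(u)=\max_{|x|\le1}(xu-x^2/(2\eta))$ is convex and satisfies $H(0)=0$, $H'(u)=\clip(\eta u)$ and $H(u)\ge|u|-1/(2\eta)$. By convexity,
\[
H(F_y(t,c))-H(F_y(t-1,c))\le P(t\mid c)\,y_t\clip(\eta F_y(t,c)).
\]
Summing over $t$ and averaging over $c$ gives
\[
\E_P\big[y_t\clip(\eta F_y(t,c))\big]\ \ge\ \E_c|F_y(T,c)|-\frac1{2\eta}\ \ge\ \frac1T\Big|\sum_ty_t\Big|-\frac1{2\eta}.
\]
Replacing $F$ by $\widehat F$ changes the left side by at most $\eta\eps$ and turns it into $\frac1T\sum_tx_ty_t$. Finally, $1/(2\eta)+\eta\eps=\sqrt{2\eps}$.
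\end{proof}

When every round observes the whole past, a single group gives $\Err(\cS)\le1/T$ and regret at most $\sqrt{2T}$. More generally, $\UB(\cS)$ is the minimum of $\sum_c(\sum_t\lambda_{c,t}^2)^{1/2}$ over nonnegative vectors $\lambda_c$ supported on cliques with $\sum_c\lambda_{c,t}=1$. Take $P(t,c)=\lambda_{c,t}/T$, and let the estimator omit only the term $s=t$. This gives
\[
\Err(\cS)\le\frac1T\sum_{c:\lambda_c\ne0}\frac{\sum_t\lambda_{c,t}^2}{\sum_t\lambda_{c,t}}\le\frac{\UB(\cS)}T .
\]

The restriction to linear estimators costs at most a square root and a logarithm. The following lemma is proved in Appendix \ref{sec:omitted}.

\begin{lemma}\label{lem:linear}
Let $T\ge2$. Suppose that, for some grouping, error $\eps$ is achieved when $\widehat F_y(t,c)$ may be any measurable function of $(y_s)_{s\in S_t}$. Then $\Err(\cS)\le\sqrt{16\eps\ln T+2/T}$.
\end{lemma}

\subsection{A graph on matrices}\label{sec:graph}

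Fix a prime power $q$ and an integer $k\ge2$. Let $\cM$ be the set of $k\times k$ matrices over $\F_q$, and let $\cG\subset\cM$ be the set of invertible ones. Put
\[
V=\{v\in\F_q^k: v_1=1\},\qquad d=|V|=q^{k-1},\qquad m=\lceil\sqrt d\,\rceil .
\]
Any two distinct vectors of $V$ are linearly independent.

The rounds of the graph $\cS_{q,k}$ are the triples $(i,A,G)\in[m]\times\cM\times\cG$. They are played in increasing order of the \emph{batch} $i$, with ties broken arbitrarily. The edges are given by
\begin{equation}\label{eq:edges}
(i,A,G)\text{ observes }(i',A',G')\iff i'<i\ \text{ and }\ A=A'+G'vv^\top\text{ for some }v\in V .
\end{equation}
Since $|\cG|\ge q^{k^2}/4$, the number of rounds is $n_{q,k}=\Theta(q^{2k^2+(k-1)/2})$, with absolute constants.

Condition \eqref{eq:edges} involves the invertible matrix of the earlier round only. As $G'$ varies, a round of $\cS_{q,k}$ observes almost every matrix in each coset $A+\F_q^kv^\top$. A round of the reversed graph observes just one matrix from each of its cosets.

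\begin{lemma}\label{lem:easy}
$\Err(\cS_{q,k})\le5/\sqrt d$. Hence $\Reg(\cS_{q,k})\le4\,n_{q,k}\,q^{-(k-1)/4}$.
\end{lemma}
\begin{proof}
To define the grouping, draw a uniform round $t=(i,A,G)$ and an independent uniform $v\in V$, and let $c=(v,A+\F_q^kv^\top)$. Given $c$, the round is uniform among those whose middle coordinate lies in this coset.

Define two operators from $L^2(\cM\times\cG)$ to $L^2(\cM\times V)$ by
\[
(\Phi h)(A,v)=\E_{u,G}\,h(A-uv^\top,G),\qquad(\Psi h)(A,v)=\E_G\,h(A-Gvv^\top,G),
\]
where $u\in\F_q^k$ and $G\in\cG$ are uniform and independent. Let $y^{(i)}$ be the restriction of $y$ to batch $i$. The running average $F_y(t,c)$ is within $1/m$ of $\frac1m\sum_{i'<i}(\Phi y^{(i')})(A,v)$. We estimate it by
\[
\widehat F_y(t,c)=\frac1m\sum_{i'<i}(\Psi y^{(i')})(A,v),
\]
which uses only observed rounds by \eqref{eq:edges}. The error is at most $1/m+\|\Psi-\Phi\|$, so it suffices to prove $\|\Psi-\Phi\|^2\le13/d$.

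The adjoints are
\[
(\Phi^*g)(A,G)=\E_{u',v'}\,g(A+u'v'^\top,v'),\qquad(\Psi^*g)(A,G)=\E_{v'}\,g(A+Gv'v'^\top,v').
\]
Each of $\Psi\Psi^*$, $\Psi\Phi^*$, $\Phi\Psi^*$ and $\Phi\Phi^*$ therefore maps $g$ to a function of the form
\[
(A,v)\mapsto\frac1d\sum_{v'\in V}\ \E_{(u,u')\sim\nu_{v,v'}}g(A-uv^\top+u'v'^\top,v').
\]
For $\Phi\Phi^*$ the law $\nu_{v,v'}$ is uniform on all pairs of vectors. For the two mixed products it is uniform subject to $u\ne0$ or to $u'\ne0$. For $\Psi\Psi^*$ it is the law of $(Gv,Gv')$, which for $v\ne v'$ is uniform on linearly independent pairs.

The fraction of dependent pairs is at most $q^{-k}+q^{1-k}\le3/(2d)$. So for $v\ne v'$ each of the last three laws is within $\ell_1$ distance $3/d$ of the first. Translations are isometries of $L^2(\cM)$. It follows that $d\,(\Psi-\Phi)(\Psi-\Phi)^*$ is a $d\times d$ block operator whose off-diagonal blocks have norm at most $9/d$ and whose diagonal blocks have norm at most $4$. Its norm is at most $4+9=13$. The regret bound follows from Theorem \ref{thm:alg}.
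\end{proof}

\section{Lower bounds for the reversed graphs}\label{sec:lbs}

We now show that the regret per round on $\cS_{q,k}^{\rev}$ does not tend to zero as $k$ grows.

\begin{theorem}\label{thm:hard}
For every prime power $q$ and every $k\ge2$, we have $\Reg(\cS_{q,k}^{\rev})\ge n_{q,k}/(4000q)$.
\end{theorem}

We first reduce an arbitrary learner to a function of one real variable, and then show that no such function performs well.

\subsection{Making the observations exchangeable}

Put $\rho=1/q$ and $\tau=\sqrt{1-\rho^2}$. Let $Z$ and $Z'$ be independent standard Gaussians. For a measurable $h:\R\to[-1,1]$, define $\widetilde h(z)=\E\,h(\rho z+\tau Z')$.

\begin{lemma}\label{lem:reduction}
Suppose a learner on $\cS_{q,k}^{\rev}$ has regret at most $r\,n_{q,k}$ on every loss sequence. Then there is a continuous $\chi:[-1,1]\to[-1,1]$ such that, for every measurable $h:\R\to[-1,1]$,
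\begin{equation}\label{eq:scalar}
|\E\,h(Z)|-\E\big[h(Z)\,\chi(\widetilde h(Z))\big]\le r .
\end{equation}
\end{lemma}
\begin{proof}
Take independent standard Gaussians $g(w,w')$ for $w,w'\in\F_q^k$, and set
\[
Z_A=q^{-k/2}\sum_{w\in\F_q^k}g(w,Aw)\qquad(A\in\cM).
\]
Then $\E[Z_AZ_{A'}]=q^{-k}|\ker(A-A')|=\rho^{\rank(A-A')}$. Given these variables, draw independent signs $\xi_A$ with means $h(Z_A)$. The adversary sets $y_{(i,A,G)}=\xi_A$.

In the reversed graph, the round $t=(i,A,G)$ observes only rounds whose middle coordinate is one of the matrices $A_v=A+Gvv^\top$ with $v\in V$. Its action is therefore a function $\chi_t$ of the $d$ signs $(\xi_{A_v})_{v\in V}$, and $\chi_t$ does not depend on $h$. Let $\chi(\mu)$ be the expectation of $\chi_t$ on $d$ independent signs of mean $\mu$, averaged over all rounds $t$. This is a polynomial in $\mu$.

The matrix $A_v-A$ has rank one. For $v\ne v'$, the matrix $A_v-A_{v'}=G(vv^\top-v'v'^\top)$ has rank two. Hence the jointly Gaussian variables $Z_{A_v}-\rho Z_A$ have variance $\tau^2$ and are uncorrelated with each other and with $Z_A$. Conditionally on $Z_A$, the signs $\xi_{A_v}$ are thus independent with common mean $\widetilde h(Z_A)$, and they are independent of $\xi_A$. It follows that
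\[
\E\sum_tx_ty_t=n_{q,k}\,\E\big[h(Z)\chi(\widetilde h(Z))\big].
\]
Since $\E|\sum_ty_t|\ge n_{q,k}|\E\,h(Z)|$, taking expectations in \eqref{eq:regret} proves \eqref{eq:scalar}.
\end{proof}

\subsection{Defeating the majority}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $r$ and $\chi$ be as in Lemma \ref{lem:reduction}. Applying \eqref{eq:scalar} to a constant function $h\equiv\mu\ne0$ gives
\begin{equation}\label{eq:majority}
|\chi(\mu)-\sgn\mu|\le r/|\mu| .
\end{equation}
In other words, the learner has to follow the bias of its observations. Now take
\[
h(z)=\begin{cases}\ \ \sgn z&\text{if }|z|>\tau,\\-\sgn z&\text{if }|z|\le\tau.\end{cases}
\]
Since $\rho\le1/2$, we have $\tau\ge\sqrt3/2$ and $\Pr(|Z|\le\tau)\ge0.61$. Therefore
\begin{equation}\label{eq:wrong}
\E[h(Z)\sgn Z]\le-0.22 .
\end{equation}

We claim that $\widetilde h(z)$ nevertheless has the sign of $z$. It is an odd function, so let $z>0$ and put $\zeta=\rho z/\tau$. With $\varphi$ the standard Gaussian density,
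\[
\widetilde h(z)=\int_0^\infty h(\tau w)\big(\varphi(w-\zeta)-\varphi(w+\zeta)\big)\,dw=2e^{-\zeta^2/2}\int_0^\infty h(\tau w)\sinh(\zeta w)\varphi(w)\,dw .
\]
Both $h(\tau w)$ and $\sinh(\zeta w)-w\sinh\zeta$ are negative on $(0,1)$ and positive on $(1,\infty)$. So replacing $\sinh(\zeta w)$ by $w\sinh\zeta$ can only decrease the integral. Moreover, $\int_0^\infty h(\tau w)\,w\varphi(w)\,dw=2\varphi(1)-\varphi(0)>1/12$. Hence
\[
\widetilde h(z)\ge\tfrac16\,\zeta e^{-\zeta^2/2}>0 .
\]

If $1/20\le z\le5/2$, then $\zeta\ge\rho/20$. Also $\zeta^2\le z^2/3$, so $e^{-\zeta^2/2}\ge1/3$ and $\widetilde h(z)\ge\rho/360$. By \eqref{eq:majority},
\[
|\chi(\widetilde h(z))-\sgn z|\le360r/\rho\qquad\text{whenever }1/20\le|z|\le5/2 .
\]
The variable $|Z|$ falls outside this range with probability less than $0.055$, and there the left side is at most $2$. Combining this with \eqref{eq:scalar} and \eqref{eq:wrong} gives
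\[
r\ge0.22-0.11-360r/\rho .
\]
Thus $r\ge0.11\rho/361>\rho/4000$.
\end{proof}

\subsection{Polynomial separations}

For $k=10$ we have $n_{q,10}=\Theta(q^{204.5})$. Lemma \ref{lem:easy} and Theorem \ref{thm:hard} then give
\begin{equation}\label{eq:ratio}
\frac{\Reg(\cS_{q,10}^{\rev})}{\Reg(\cS_{q,10})}=\Omega(q^{5/4})=\Omega\big(n_{q,10}^{1/164}\big).
\end{equation}
A polynomial gap persists when the easy direction has the best rate that any graph can have.

\begin{theorem}\label{thm:main}
For every $T$ there is an acyclic temporal feedback graph $\cS$ on $T$ rounds with
\[
\Reg(\cS)=O(\sqrt T)\qquad\text{and}\qquad\Reg(\cS^{\rev})=\Omega\big(T^{1/2+1/324}\big).
\]
\end{theorem}
\begin{proof}
We may assume that $T$ is large. Let $q$ be the largest power of two with $n_{q,10}\,q^{-9/4}\le\sqrt T$. Then $n_{q,10}\,q^{-9/4}=\Theta(\sqrt T)$, $q=\Theta(T^{1/404.5})$ and $n_{q,10}<T$. Let $\cS$ be the disjoint union of $\cS_{q,10}$ and a graph on $T-n_{q,10}$ rounds in which each round observes all earlier ones. Both parts have regret $O(\sqrt T)$. By Theorem \ref{thm:hard},
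\[
\Reg(\cS^{\rev})\ge\frac{n_{q,10}}{4000q}=\Omega\big(\sqrt T\,q^{5/4}\big)=\Omega\big(T^{1/2+1/324}\big).\qedhere
\]
\end{proof}

This answers the two questions of the introduction.

\begin{corollary}\label{cor:blind}
\begin{enumerate}
\item Any upper bound or lower bound on the regret of acyclic graphs that depends only on the undirected graph is loose by a factor $\Omega(T^{1/164})$ for infinitely many $T$.
\item For every $T$ there is an acyclic graph with minimax regret $\Omega(T^{1/2+1/324})$ on which all unpredictable losses force only $O(\sqrt T)$ expected regret.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:ratio}. For the second, take $\cS^{\rev}$ from Theorem \ref{thm:main}. By Lemma \ref{lem:unpredictable}, losses that are unpredictable on it satisfy $\E|\sum_ty_t|\le\frac\pi2\Reg(\cS)=O(\sqrt T)$.
\end{proof}

At the other extreme, take $q=2$ and let $k$ grow. Then $T=2^{\Theta(k^2)}$, the regret is at most $T2^{-\Omega(\sqrt{\log T})}$, and the reversed regret is at least $T/8000$. The next theorem covers the intermediate range. Its proof is a choice of parameters and appears in Appendix \ref{sec:omitted}.

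\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $T_0$ such that, for all $T\ge T_0$ and $0<a\le1/200$, some acyclic graph $\cS$ on $T$ rounds satisfies
\[
\Err(\cS)\le T^{-a},\qquad\Reg(\cS)\le\sqrt2\,T^{1-a/2},\qquad\Reg(\cS^{\rev})\ge T^{1-144a^2}/16000 .
\]
\end{theorem}

\section{Reorienting a feedback graph}\label{sec:converse}

We now show that the quadratic dependence on $a$ in Theorem \ref{thm:tradeoff} is optimal up to a factor $O(\log(3/a))$. Throughout this section, $\Lambda=\lfloor\log_2T\rfloor+1$.

\begin{theorem}\label{thm:converse}
Let $\cS$ be an acyclic graph on $T\ge2$ rounds with $\Err(\cS)\le T^{-a}$, where $0<a\le1$. Then every reorientation $\cS'$ of $\cS$ satisfies
\[
\Err(\cS')\le8\Lambda\,T^{-a^2/(24\ln(3/a))}\qquad\text{and}\qquad\Reg(\cS')\le4\sqrt\Lambda\;T^{1-a^2/(48\ln(3/a))} .
\]
\end{theorem}

In particular, for a large enough constant $C$, the bound $\Err(\cS)\le\exp(-C\sqrt{\ln T}\ln\ln T)$ gives regret $o(T)$ in every reorientation. The graphs $\cS_{2,k}$ show that an error of $\exp(-\Theta(\sqrt{\ln T}))$ does not.

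After reorientation, a round may be unable to estimate the running average of any one of its groups. It can still estimate weighted sums of these averages over all its groups, provided that the weights are fixed in advance. We therefore split the grouping into pieces in which the running averages are nearly linear in a few fixed features of the group. Each round then recovers them by regression.

Fix a grouping $P$ and coefficients $\alpha(t,c,s)$, vanishing unless $s\in S_t$, with error at most $\eps=2T^{-a}$. Write $\le$ for the chronological order of $\cS$ and $\preceq$ for that of $\cS'$. Set
\begin{equation}\label{eq:params}
\gamma=\frac a3,\qquad p=\frac2{1+\gamma},\qquad j=\Big\lceil\frac{\ln(1/\gamma)}\gamma\Big\rceil,\qquad\delta=T^{-a/(4j+8)},\qquad D=\delta^{-4j}T^\gamma .
\end{equation}
We also use the dyadic intervals of the order $\preceq$, of lengths $1,2,\dots,2^{\Lambda-1}$. Intervals of the same length are disjoint, and each prefix of the order is a disjoint union of at most one interval of each length.

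\subsection{Splitting a grouping into hypercontractive pieces}

For $f:[T]\to\R$ write $\bar f(c)=\E_P[f(t)\mid c]$. Call a distribution $Q$ on $[T]\times\cC$ \emph{hypercontractive} if
\[
\big\|\,\E\nolimits_Q[\phi(t)\mid c]\,\big\|_{L^2(Q)}\le\|\phi\|_{L^p(Q)}\qquad\text{for all }\phi:[T]\to\R .
\]

\begin{lemma}\label{lem:pieces}
There are finitely many functions $f_i:[T]\to[0,\infty)$, numbers $\theta_i>0$ and $\lambda_i\ge\delta$, and a function $\omega:[T]\to[0,1]$ with the following properties.
\begin{enumerate}
\item $Q_i(t,c)=P(t,c)f_i(t)\bar f_i(c)/\lambda_i$ is a hypercontractive probability distribution, with marginal $Q_i(t)=f_i(t)^p/T$.
\item $\sum_i\theta_if_i(t)^p+\omega(t)=1$ for every $t$, and $\sum_t\omega(t)\le\delta T$. In particular, $\sum_i\theta_i\le1$.
\item $\sum_i\theta_if_i(t)^2\le T^\gamma$ for every $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U\subseteq[T]$ have density $u=|U|/T>\delta$. Among nonnegative functions supported on $U$ with $\E_Pf(t)^p=1$, choose $f$ to maximize $\E_P\bar f(c)^2$, and call the maximum $\lambda$. The function $u^{-1/p}\one_U$ and Jensen's inequality show that $\lambda\ge u^{2-2/p}=u^{1-\gamma}\ge\delta$.

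By the Lagrange condition, $\E_P[\bar f(c)\mid t]$ is proportional to $f(t)^{p-1}$ on the support of $f$. Multiplying by $f(t)$ and averaging over $t$ shows that the constant of proportionality is $\lambda$. So $Q(t,c)=P(t,c)f(t)\bar f(c)/\lambda$ has first marginal $f(t)^p/T$. Also,
\[
Q(c)=P(c)\bar f(c)^2/\lambda\qquad\text{and}\qquad Q(t\mid c)=P(t\mid c)f(t)/\bar f(c).
\]
For any $\phi$, the function $f|\phi|$ is nonnegative and supported on $U$. By maximality and homogeneity,
\[
\E_Q\Big[\E\nolimits_Q[\phi\mid c]^2\Big]\le\frac1\lambda\,\E_P\Big[\overline{f|\phi|}(c)^2\Big]\le\Big(\E_P f^p|\phi|^p\Big)^{2/p}=\|\phi\|_{L^p(Q)}^2 .
\]
Thus $Q$ is hypercontractive.

Now start with $\omega\equiv1$. While the support $U$ of $\omega$ has more than $\delta T$ elements, take $f$ as above and subtract from $\omega$ the largest multiple $\theta f^p$ that keeps it nonnegative. Each step shrinks the support, so the process stops, and the first two properties hold. Finally, $f_i^p\le T$ implies $f_i^2\le T^{2/p-1}f_i^p=T^\gamma f_i^p$, which gives the third.
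\end{proof}

\subsection{Few features suffice}

The running averages of piece $i$ in the new order are $F_i(t,c)=\sum_{s\preceq t}Q_i(s\mid c)\,y_s$.

\begin{lemma}\label{lem:features}
For each $i$ there is a map $\psi_i$ from $\cC$ to a Euclidean space, with $|\psi_i(c)|\le\sqrt D/\delta$ for all $c$, that has the following property. For every $y\in[-1,1]^T$ there are vectors $w_{i,t}$ of norm at most $1$ such that
\[
\big\|F_i(t,c)-\langle w_{i,t},\psi_i(c)\rangle\big\|_{L^2(Q_i)}\le(\Lambda+1)\delta .
\]
\end{lemma}
\begin{proof}
We drop the index $i$ and work on the support of $Q$, setting $\psi=0$ elsewhere. Let $M\phi=\E_Q[\phi\mid c]$ and $B=M^*M$. Then $B$ is a positive semidefinite Markov operator on functions of $t$. We first bound its number of large eigenvalues.

The conjugate exponent of $p$ is $p'=2/(1-\gamma)$. By hypercontractivity and duality, $\|M^*\|_{2\to p'}\le1$, and hence $\|B\|_{2\to p'}\le1$. For $b\ge1$, Jensen's inequality gives $|B\phi|^b\le B|\phi|^b$, so $\|B\|_{2b\to p'b}\le1$. Since $(1-\gamma)^{-j}\ge1/\gamma$, iterating gives
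\[
\|B^j\|_{2\to2/\gamma}\le1 .
\]

Let $\phi_1,\dots,\phi_N$ be an orthonormal eigenbasis for the eigenvalues of $B$ that are at least $\delta^2$. Every $\phi$ in their span equals $B^j\phi'$ for some $\phi'$ with $\|\phi'\|_2\le\delta^{-2j}\|\phi\|_2$. Therefore $\|\phi\|_{2/\gamma}\le\delta^{-2j}\|\phi\|_2$. Fix $t$, put $K(t)=\sum_l\phi_l(t)^2$, and apply this to $\phi=\sum_l\phi_l(t)\phi_l$. This function has $\phi(t)=K(t)$ and $\|\phi\|_2^2=K(t)$, so
\[
Q(t)^{\gamma/2}K(t)\le\delta^{-2j}\sqrt{K(t)} .
\]
By concavity of $x\mapsto x^{1-\gamma}$,
\[
N=\sum_tQ(t)K(t)\le\delta^{-4j}\sum_tQ(t)^{1-\gamma}\le\delta^{-4j}T^\gamma=D .
\]

Let $\Pi$ be the projection onto the span of the $\phi_l$, and let $W=M(I-\Pi)$, so that $\|W\|_{2\to2}\le\delta$. Define
\[
\psi^0(c)=\big(M\phi_l(c)\big)_{l\le N},\qquad w_t=\big(\langle y\one_{\preceq t},\phi_l\rangle_{L^2(Q)}\big)_{l\le N}.
\]
Then $|w_t|\le1$, and $F(t,c)-\langle w_t,\psi^0(c)\rangle=W(y\one_{\preceq t})(c)$. We bound this for all $t$ at once, as in the Rademacher--Menshov inequality. With $\mathcal I_h$ the set of dyadic intervals of length $2^h$,
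\[
\max_t|W(y\one_{\preceq t})(c)|\le\sum_{h=0}^{\Lambda-1}\Big(\sum_{I\in\mathcal I_h}W(y\one_I)(c)^2\Big)^{1/2}.
\]
Each term of the outer sum has $L^2(Q)$ norm at most $\delta$, because $\sum_{I\in\mathcal I_h}\|y\one_I\|_2^2\le1$. So the features $\psi^0$ give approximation error at most $\Lambda\delta$.

Finally, let $\psi(c)=\psi^0(c)$ if $|\psi^0(c)|\le\sqrt D/\delta$, and $\psi(c)=0$ otherwise. Since $\E_Q|\psi^0|^2\le N\le D$, the second case has probability at most $\delta^2$. As $|F|\le1$, it adds at most $\delta$ to the error.
\end{proof}

\subsection{Regression in the new orientation}

For each round $t$ with $Q_i(t)>0$, define the moment vector
\[
\mu_{i,t}=\sum_cQ_i(c\mid t)\,F_i(t,c)\,\psi_i(c).
\]
To estimate it we use Grothendieck's inequality in the following form \citep[see][]{an06}. If a real matrix satisfies $|\sum_{x,z}\Delta_{xz}u_xv_z|\le\eps$ for all scalars $u_x,v_z\in[-1,1]$, then for all Euclidean vectors $u_x,v_z$,
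\begin{equation}\label{eq:groth}
\Big|\sum_{x,z}\Delta_{xz}\langle u_x,v_z\rangle\Big|\le2\eps\,\max_x|u_x|\,\max_z|v_z| .
\end{equation}

\begin{lemma}\label{lem:moments}
There are vectors $\widehat\mu_{i,t}$, each a linear function of the losses that $t$ observes in $\cS'$, such that for every $y\in[-1,1]^T$,
\begin{equation}\label{eq:momenterror}
\sum_i\theta_i\sum_tQ_i(t)\,|\widehat\mu_{i,t}-\mu_{i,t}|\le8\Lambda\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $J(t,c,s)=P(t,c)P(s\mid c)$, which is symmetric in $s$ and $t$. The definition of $Q_i$ gives $Q_i(t,c)Q_i(s\mid c)=J(t,c,s)f_i(t)f_i(s)/\lambda_i$. Hence
\begin{equation}\label{eq:moment}
Q_i(t)\,\mu_{i,t}=\frac{f_i(t)}{\lambda_i}\sum_{c,s}J(t,c,s)\one[s\preceq t]\;f_i(s)\,y_s\,\psi_i(c).
\end{equation}
Define $\widehat\mu_{i,t}$ by replacing $J(t,c,s)\one[s\preceq t]$ in \eqref{eq:moment} with
\[
\beta(t,c,s)=P(t,c)\alpha(t,c,s)\one[s\preceq t]+P(s,c)\alpha(s,c,t)\one[s\prec t].
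\]
This vanishes unless $s$ and $t$ are adjacent and $s\prec t$, that is, unless $t$ observes $s$ in $\cS'$.

Let $\Delta(t,c,s)=P(t,c)\alpha(t,c,s)-J(t,c,s)\one[s\le t]$. Regard $\Delta$ as a matrix with rows $(t,c)$ and columns $s$. The error bound for $\alpha$ says exactly that this matrix satisfies the hypothesis of \eqref{eq:groth}. By the symmetry of $J$,
\[
\beta(t,c,s)-J(t,c,s)\one[s\preceq t]=\Delta(t,c,s)\one[s\preceq t]+\Delta(s,c,t)\one[s\prec t].
\]
Fix $y$. Let $e_{i,t}$ be the unit vector in the direction of $\widehat\mu_{i,t}-\mu_{i,t}$, or zero if this difference vanishes or $Q_i(t)=0$. The left side of \eqref{eq:momenterror} equals
\begin{equation}\label{eq:twosums}
\sum_{t,c,s}\Delta(t,c,s)\one[s\preceq t]\,\Gamma(t,c,s)+\sum_{t,c,s}\Delta(s,c,t)\one[s\prec t]\,\Gamma(t,c,s),
\end{equation}
where
\[
\Gamma(t,c,s)=\sum_i\frac{\theta_i}{\lambda_i}f_i(t)f_i(s)\,y_s\,\langle\psi_i(c),e_{i,t}\rangle .
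\]
We can write $\Gamma$ as an inner product in two ways, attaching $c$ either to $t$ or to $s$:
\begin{align*}
\Gamma(t,c,s)&=\Big\langle\Big(\tfrac{\sqrt{\theta_i}}{\lambda_i}f_i(t)\langle\psi_i(c),e_{i,t}\rangle\Big)_i,\ \Big(\sqrt{\theta_i}f_i(s)y_s\Big)_i\Big\rangle\\
&=\Big\langle\Big(\tfrac{\sqrt{\theta_i}}{\lambda_i}f_i(s)y_s\psi_i(c)\Big)_i,\ \Big(\sqrt{\theta_i}f_i(t)e_{i,t}\Big)_i\Big\rangle .
\end{align*}
By Lemmas \ref{lem:pieces} and \ref{lem:features}, in each line the first vector has norm at most $T^{\gamma/2}\sqrt D/\delta^2$ and the second has norm at most $T^{\gamma/2}$.

Each of $\one[s\preceq t]$ and $\one[s\prec t]$ is also an inner product of two vectors of norm at most $\sqrt\Lambda$. One indicates the dyadic intervals containing $s$, and the other indicates those that make up the relevant prefix determined by $t$. Take tensor products and apply \eqref{eq:groth} to each sum in \eqref{eq:twosums}, using the first expression for $\Gamma$ in the first sum and the second in the second. The total is at most
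\[
4\eps\Lambda T^\gamma\sqrt D/\delta^2=8\Lambda\,T^{-a/2}\delta^{-2j-2}=8\Lambda\delta^2,
\]
where the equalities follow from \eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We define a grouping for $\cS'$ whose groups are the pairs $(i,c)$ and one extra group $*$:
\[
P'(t,(i,c))=\theta_iQ_i(t,c),\qquad P'(t,*)=\omega(t)/T .
\]
Its first marginal is uniform by Lemma \ref{lem:pieces}. We estimate the running average of $*$ by zero, which contributes at most $\delta$ to the error.

For the other groups we use ridge regression. Fix $i$ and $t$ with $Q_i(t)>0$. Let $X$ be the linear map that sends a vector $w$ to the function $\langle w,\psi_i(\cdot)\rangle$ in $L^2(Q_i(\cdot\mid t))$. Then $\mu_{i,t}=X^*F_i(t,\cdot)$. Put
\[
R=X(X^*X+\delta^2I)^{-1},\qquad\widehat F_i(t,\cdot)=R\,\widehat\mu_{i,t}.
\]
The map $R$ does not depend on $y$, so this is an estimator on $\cS'$. The singular value decomposition of $X$ shows that
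\[
\|R\|\le\frac1{2\delta},\qquad\|RX^*-I\|\le1,\qquad(RX^*-I)X=-\delta^2R .
\]
Write $F_i(t,\cdot)=Xw_{i,t}+g_{i,t}$, with $w_{i,t}$ from Lemma \ref{lem:features}. Then
\[
\widehat F_i(t,\cdot)-F_i(t,\cdot)=R(\widehat\mu_{i,t}-\mu_{i,t})-\delta^2Rw_{i,t}+(RX^*-I)g_{i,t},
\]
and so, in $L^2(Q_i(\cdot\mid t))$,
\[
\|\widehat F_i(t,\cdot)-F_i(t,\cdot)\|\le\frac{|\widehat\mu_{i,t}-\mu_{i,t}|}{2\delta}+\frac\delta2+\|g_{i,t}\| .
\]
This also bounds the $L^1$ norm. Sum over $i$ and $t$ with weights $\theta_iQ_i(t)$, apply Lemmas \ref{lem:moments} and \ref{lem:features}, and add the contribution of $*$. We obtain
\[
\Err(\cS')\le4\Lambda\delta+\frac\delta2+(\Lambda+1)\delta+\delta\le8\Lambda\delta .
\]
Since $\gamma^{-1}\ln(1/\gamma)\ge3$, we have $4j+8\le8\gamma^{-1}\ln(1/\gamma)=24\ln(3/a)/a$. Thus $\delta\le T^{-a^2/(24\ln(3/a))}$. The regret bound follows from Theorem \ref{thm:alg}.
\end{proof}

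By Lemma \ref{lem:linear}, the conclusion of Theorem \ref{thm:converse} also holds, with different constants and logarithmic factors, when the original estimates are nonlinear. It does not cover learners that achieve low regret without being able to estimate the averages of any fixed grouping. We leave this case open.

\begin{question}
For every $a>0$, is there an $a'>0$ such that all acyclic graphs with $\Reg(\cS)\le T^{1-a}$ satisfy $\Reg(\cS^{\rev})=O(T^{1-a'})$?
\end{question}

\appendix

\section{Omitted proofs}\label{sec:omitted}

\subsection{Proof of Lemma \ref{lem:linear}}

\begin{proof}
Clip the given estimates to $[-1,1]$. Their mean square error under $P$ is then at most $2\eps$ for every $y\in[-1,1]^T$.

Let $g$ be a centered Gaussian vector whose covariance $\Sigma$ has diagonal entries at most $1$. Put $b=2\sqrt{\ln T}$ and $y_t=\clip(g_t/b)$. A standard Gaussian $Z$ satisfies $\E(|Z|-b)_+^2\le e^{-b^2/2}$, so $\E\max_t|g_t-by_t|^2\le1/T$. Hence $b\widehat F_y(t,c)$ estimates $F_g(t,c)$ with mean square error at most
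\[
4\eps b^2+2/T=16\eps\ln T+2/T .
\]
The conditional expectation of $F_g(t,c)$ given $(g_s)_{s\in S_t}$ does at least as well, and it is linear because $g$ is Gaussian.

The mean square error of a linear estimator is convex in its coefficients and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. By the minimax theorem, a single linear estimator achieves the same bound for all such $\Sigma$, up to an arbitrarily small loss. Take $\Sigma=yy^\top$ for $y\in[-1,1]^T$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tradeoff}}

\begin{proof}
Let $L=\log_2T$, and choose
\[
b=\lceil144a^2L\rceil,\qquad q=2^b,\qquad k=\lceil(2aL+7)/b\rceil+1 .
\]
Then $q\le2T^{144a^2}$ and $d=q^{k-1}\ge128\,T^{2a}$. Since $kb\le2aL+7+2b$ and $a\le1/200$,
\[
k^2b\le\frac{3(4a^2L^2+49+4b^2)}b\le\frac L{12}+147+12b\le\frac L{12}+\frac L{23}+159 .
\]
This is at most $L/6$ once $T$ exceeds an absolute constant, and then $n_{q,k}\le q^{3k^2}\le\sqrt T$.

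Let $\cS$ consist of $\lfloor T/n_{q,k}\rfloor$ disjoint copies of $\cS_{q,k}$, together with fewer than $\sqrt T$ isolated rounds. By Lemma \ref{lem:easy},
\[
\Err(\cS)\le5/\sqrt d+T^{-1/2}\le T^{-a},
\]
and Theorem \ref{thm:alg} gives the bound on $\Reg(\cS)$. The copies contain at least $T/2$ rounds, so Theorem \ref{thm:hard} gives $\Reg(\cS^{\rev})\ge T/(8000q)\ge T^{1-144a^2}/16000$.
\end{proof}

\end{document}
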